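\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\games}{\mathcal G}
\newcommand{\pars}{\mathcal B}
\newcommand{\freqs}{\mathcal W}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Rem}{\mathcal R}
\newcommand{\word}{\mathsf w}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Chaotic orbits in zero-sum games]{Chaotic orbits of the replicator dynamics in almost every zero-sum game with at least four essential actions per player}
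\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuous-time regularized learning is Poincar\'e recurrent in zero-sum games with an interior equilibrium, and simulations have long suggested that this recurrence can be chaotic. We prove that chaotic orbits occur in Lebesgue almost every $n\times n$ game of this kind, for every $n\ge4$. We assume that one player uses multiplicative weights and that the other uses an analytic regularizer with positive-definite Hessian; this includes the replicator dynamics. In almost every such game, every neighborhood of the equilibrium contains a compact invariant set with positive topological entropy, exponentially many cycles, and a non-recurrent trajectory. These sets coexist with quasi-periodic tori, which have density one at the equilibrium. We do not claim that the chaotic orbits fill positive volume, and the case $n=3$ is not covered.
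\end{abstract}

\maketitle

\section{Introduction}

When two regularized learners face each other in a zero-sum game, the time averages of their strategies approach equilibrium. The strategies themselves need not. Extending a result of Piliouras and Shamma \cite{PS14}, Mertikopoulos, Papadimitriou and Piliouras \cite{MPP18} proved that the continuous-time dynamics of ``Follow the Regularized Leader'' (FoReL) are Poincar\'e recurrent whenever the game has an interior equilibrium. This is usually summarized by saying that learning in zero-sum games cycles.

Recurrence, however, is compatible with very different kinds of motion. A rotation of a torus is recurrent, and a precise measurement of its state predicts it for a very long time. A sequence of coin tosses is also recurrent. The programme of \cite{MPP18}, which is to describe the actual trajectory of play, therefore leads to the following question:
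\begin{quote}
\centering\itshape
In a typical zero-sum game, are the cycles of learning regular,\\
or are some of them chaotic?
\end{quote}

Sato, Akiyama and Farmer \cite{SAF02} observed both regular and chaotic orbits in simulations of the replicator dynamics in rock--paper--scissors. The rigorous results that we know of concern special games or other dynamics. Van Strien and Sparrow \cite{vSS11} proved chaos for fictitious play in a family of $3\times3$ games; see also \cite{OvS11}. Alishah, Duarte and Peixe \cite{ADP21} analyze Hamiltonian replicator systems near the boundary through a piecewise linear limit, which can be examined game by game. Games designed to have complicated replicator dynamics appear in \cite{AFP21,PGLM26}. In discrete time, Cheung and Piliouras \cite{CP19} obtain sensitivity to initial conditions from an expansion of volume, an effect that is absent in continuous time.

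The dynamics are Hamiltonian \cite{AL84,Hof96,BP19}, but general results of mechanics do not settle the question. Theorems such as Zehnder's \cite{Zeh73} produce chaos near an elliptic point after a perturbation chosen from an infinite-dimensional space. A game has only finitely many payoffs to perturb. Arguments based on a low-order resonance, such as \cite{Dui84}, apply only near that resonance. In a typical game, the dynamics at the equilibrium are integrable to every order of perturbation theory, so no finite Taylor expansion can detect chaos.

\subsection*{Our results}

Let $n\ge4$. Suppose that one player uses the entropic regularizer, and that the other uses an analytic regularizer with positive-definite Hessian. We show that in \emph{almost every} $n\times n$ zero-sum game with an interior equilibrium, \emph{every} neighborhood of the equilibrium contains a compact invariant set of positive topological entropy (Theorem~\ref{thm:main}). If the size of the neighborhood is fixed in advance, this holds on an open set of games of full measure. The same invariant set contains exponentially many periodic orbits and a non-recurrent trajectory. Thus the exceptional set of initial conditions in the recurrence theorem of \cite{MPP18} is nonempty in almost all of these games.

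Regular motion is present too: quasi-periodic tori have density one at the equilibrium. When both players use the entropic regularizer, the result extends to almost every zero-sum game whose equilibrium uses at least four actions of each player. The chaotic sets then lie in the face spanned by those actions. In particular, a large Gaussian zero-sum game has them with probability tending to one (Corollary~\ref{cor:all}).

The proof uses resonances whose order tends to infinity. The main difficulty is to bound their strength from below in a game about which almost nothing is known. We compute this strength in a single degenerate limit, in which all but one of the first player's actions are rare. Analytic continuation then carries the bound to most other games. Near the resonance the dynamics reduce to coupled pendula, and a variational argument shows that one pendulum can turn or rest according to any prescribed periodic binary sequence.

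Several tools are classical: averaging along a periodic flow \cite{Nei84,Loc92}, the use of frequencies as counterterms \cite{Mos67}, and the Poincar\'e--Melnikov method \cite{GH83,Pal84}. Pendulum models of resonances are studied in \cite{GSV13,BC20}. Potential theory in parameter space was applied to normal forms by P\'erez-Marco \cite{PM03}. Our last step draws on the variational constructions of \cite{Bes96,BT99} and on the idea that action minimizers have bounded velocity \cite{EKMS00}.

\section{Definitions from game theory}

A \emph{two-player zero-sum game} is a real matrix $A$. The players choose mixed strategies $x_1,x_2$, and player~2 pays $x_1^\top Ax_2$ to player~1. A \emph{Nash equilibrium} $x^*=(x_1^*,x_2^*)$ is a saddle point of this payoff. It is \emph{interior} if it gives positive probability to every action. An action is \emph{essential} if some equilibrium uses it. Almost every game has a unique equilibrium, in which both players use the same number of actions \cite{BKS50}. Throughout, ``almost every'' refers to Lebesgue measure.

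In an $n\times n$ game we omit the probability of each player's last action and regard $x_i$ as a vector in $\R^d$, $d=n-1$. Its coordinates are numbered $0,\dots,m$, where $m=d-1$. If $x^*$ is an interior equilibrium, the payoff takes the form
\begin{equation}\label{eq:payoff}
u^*+(x_1-x_1^*)^\top \hat A\,(x_2-x_2^*),
\end{equation}
where $u^*$ is the value and $\hat A$ is a $d\times d$ matrix depending linearly on $A$. Let $\games_n$ be the set of games with an interior equilibrium and $\det\hat A\ne0$. It is open, and $(u^*,x^*,\hat A)$ are analytic coordinates on it. The remaining $n\times n$ games with an interior equilibrium form a null set.

\section{Regularized learning near an interior equilibrium}\label{sec:learning}

Each player accumulates payoffs in a score vector $y_i$ and plays a regularized best response to it:
\begin{equation}\label{eq:FRL}\tag{FoReL}
\dot y_1=Ax_2,\qquad \dot y_2=-A^\top x_1,\qquad
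x_i=\operatorname*{arg\,max}_{x}\,\{\langle y_i,x\rangle-h_i(x)\}.
\end{equation}
In this display, strategies are full probability vectors.

\begin{assumption}\label{ass}
The regularizer $h_1$ is a positive multiple of $\sum_l x_l\log x_l$. The regularizer $h_2$ is continuous and strictly convex on the simplex. On the relative interior it is real-analytic with positive-definite Hessian.
\end{assumption}

For example, $h_2$ may be entropic, which gives the replicator dynamics, or Euclidean, or of Tsallis type. Scaling both regularizers by one constant only rescales time, so we take the multiple in $h_1$ to be $1$. Unequal learning rates and positive-affine transformations of the payoffs are absorbed in $h_2$.

Let $A\in\games_n$, and let $\hat y_i\in\R^d$ be the scores of player $i$ minus the score of the last action. Near $x^*$ we have $\hat y_i=\nabla h_i(x_i)$ and
\[
\tfrac{d}{dt}\hat y_1=\hat A(x_2-x_2^*),\qquad \tfrac{d}{dt}\hat y_2=-\hat A^\top(x_1-x_1^*).
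\]
Put $S_i=(\nabla^2h_i(x_i^*))^{-1}$ and take a singular value decomposition
\[
S_1^{1/2}\hat AS_2^{1/2}=O_1\diag(\omega)O_2^\top,\qquad \det O_1=1 .
\]
For almost every game we can take $\omega$ in $\freqs=\{\omega_0>\omega_1>\dots>\omega_m>0\}$. Define $\xi,\eta\in\R^d$ by
\[
\hat y_1=\nabla h_1(x_1^*)+S_1^{-1/2}O_1\xi,\qquad
\hat y_2=\nabla h_2(x_2^*)+S_2^{-1/2}O_2\eta .
\]
Let $K_i=h_i^*(\hat y_i)-\langle \hat y_i,x_i^*\rangle+h_i(x_i^*)$, where $h_i^*$ is the convex conjugate. Up to an additive constant, $K=K_1(\xi)+K_2(\eta)$ is the constant of motion of \cite{MPP18}. Since $\nabla K_i=O_i^\top S_i^{-1/2}(x_i-x_i^*)$, the dynamics become
\begin{equation}\label{eq:ham}
\dot\xi_j=\omega_j\,\partial_{\eta_j}K,\qquad \dot\eta_j=-\omega_j\,\partial_{\xi_j}K,
\qquad K=\tfrac12(|\xi|^2+|\eta|^2)+O_3 .
\end{equation}
Here $O_l$ denotes terms vanishing to order at least $l$ at the origin. We call the pair $(\xi_j,\eta_j)$ the $j$-th \emph{mode}.

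We will use only one property of this family of Hamiltonians. Let $V(u)=e^u-1-u$ be the Toda potential.

\begin{definition}\label{def:family}
Let $\pars\subset\R^D$ be open and connected. A family $K_b=\frac12(|\xi|^2+|\eta|^2)+O_3$, jointly real-analytic near $\pars\times\{0\}$, is \emph{admissible} if there is an analytic map $X\mapsto b(X)\in\pars$, defined for small skew-symmetric $d\times d$ matrices $X$, such that
\begin{equation}\label{eq:toda}
K_{b(X)}=\sum_{j=0}^m V\big((e^X\xi)_j\big)+\tfrac12|\eta|^2 .
\end{equation}
We write $b_*=b(0)$.
\end{definition}

To place the games in such a family, write $x_1^*=\kappa^2 q$ and replace $K$ by $\kappa^{-2}K(\kappa\xi,\kappa\eta)$. For $\kappa>0$ this is a linear change of variables in \eqref{eq:ham}. The new function is
\begin{equation}\label{eq:family}
\kappa^{-2}\log\Big(1+\kappa^2\sum_j q_j(e^{u_j}-1)\Big)-\sum_jq_ju_j+\kappa^{-2}K_2(\kappa\eta),
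\end{equation}
where $u=(\diag q-\kappa^2qq^\top)^{-1/2}O_1\xi$. Write $O_1=e^{X_1}$ and $O_2=e^{X_2}O$, with $X_1,X_2$ skew-symmetric and $O$ either the identity or a fixed reflection. Take
\[
b=(\kappa,q,x_2^*,X_1,X_2),\qquad \kappa\in\R,\quad q_j>0,\quad \kappa^2\textstyle\sum_jq_j<1 .
\]
This parameter set is connected, and \eqref{eq:family} is analytic across $\kappa=0$. At $\kappa=0$ and $q=(1,\dots,1)$ it equals \eqref{eq:toda} with $X=X_1$. The two choices of $O$ thus give two admissible families, which together represent almost every game in $\games_n$.

\section{Chaos in adversarial regularized learning}

Recall that topological entropy is the exponential growth rate, as $t\to\infty$, of the number of orbit segments of length $t$ that can be distinguished at a small fixed resolution.

\begin{definition}
A compact invariant subset of one level of the Hamiltonian is a \emph{chaotic set} if:
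\begin{enumerate}
\item the flow on it has positive topological entropy;
\item for some $c>0$ and all large $t$, it contains at least $e^{ct}$ distinct periodic orbits of period at most $t$;
\item it contains a point that is not recurrent.
\end{enumerate}
\end{definition}

\subsection{Zero-sum games with an interior equilibrium}

\begin{theorem}\label{thm:main}
Let $n\ge4$, and fix regularizers satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is an open subset of $\games_n$ of full measure on which \eqref{eq:FRL} has a chaotic set of fully mixed profiles within distance $\delta$ of the equilibrium. Hence, in almost every game of $\games_n$, every neighborhood of the equilibrium contains a chaotic set.
\item[(b)] In almost every game of $\games_n$, the invariant $(n-1)$-tori with quasi-periodic motion fill a set of density one at the equilibrium.
\end{enumerate}
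\end{theorem}

We deduce part (a) from a statement about Hamiltonian systems.

\begin{theorem}\label{thm:family}
Let $d\ge3$ and let $(K_b)_{b\in\pars}$ be admissible. For every $\delta>0$ there is an open set of full measure of parameters $(\omega,b)\in\freqs\times\pars$ for which \eqref{eq:ham} has a chaotic set within distance $\delta$ of the origin.
\end{theorem}

The proof has four ingredients.
\begin{enumerate}
\item The frequencies vary with the amplitudes, so there are resonant tori near the origin.
\item Near a suitable resonant torus, the Hamiltonian has a very accurate normal form that is analytic in the parameters.
\item The main coefficients of this normal form are not too small near $b_*$. By analyticity, they are not too small for most parameters.
\item Under these bounds the normal form is a system of coupled pendula, which has a chaotic set.
\end{enumerate}
We state them now and prove them in Appendices~\ref{app:proofs} and~\ref{app:pendula}.

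\subsubsection*{Twist}
Set $z_j=(\xi_j-i\eta_j)/\sqrt{2\omega_j}$ and $w_j=(\xi_j+i\eta_j)/\sqrt{2\omega_j}$, and let $H$ be $K_b$ in these coordinates. Then $\dot z=i\partial_wH$ and $\dot w=-i\partial_zH$. The \emph{actions} are the components of $zw=(z_jw_j)_j$. Real points have $w=\bar z$, and their \emph{angles} are $\theta_j=\arg z_j$. If $\omega$ has rationally independent entries, the Birkhoff normal form of $H$ is a series in the actions $I$,
\[
\omega\cdot I+\tfrac12I^\top B(\omega,b)I+\cdots,
\]
and the symmetric matrix $B$ is analytic in $b$.

Call a symmetric $m\times m$ matrix \emph{coupled} if it equals $L\diag(D_1,\dots,D_m)L^\top$, where $L$ is lower triangular with unit diagonal, all pivots $D_j$ are nonzero, and $L_{m,m-1}\ne0$. This says that certain minors do not vanish. It is preserved by $M\mapsto SMS$ for invertible diagonal $S$. Let $e_0,\dots,e_m$ be the standard basis of $\R^d$.

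\begin{lemma}\label{lem:twist}
Let $\omega\in\freqs$ have rationally independent entries. For almost every $b$, the matrix $B(\omega,b)$ is invertible and the matrix
\[
\big((\omega_ie_0-\omega_0e_i)^\top B(\omega,b)\,(\omega_je_0-\omega_0e_j)\big)_{1\le i,j\le m}
\]
is coupled.
\end{lemma}

\subsubsection*{Resonances}
Fix $\omega^*\in\freqs$ with rationally independent entries, and numbers $n_1,\dots,n_m\in[1,3/2]$. For a large integer $N$, the prime number theorem gives distinct primes
\[
p_j=\Big(\frac{n_j\omega_0^*}{\omega_0^*+\omega_j^*}+o(1)\Big)N,\qquad 1\le j\le m .
\]
Let $a_j$ be the integer nearest to $p_j\omega_j^*/\omega_0^*$, so that $0<a_j<p_j$. Put
\[
\varpi=\omega_0^*\Big(1,\frac{a_1}{p_1},\dots,\frac{a_m}{p_m}\Big),\qquad k^j=a_je_0-p_je_j .
\]
Writing $|k|$ for the $\ell^1$ norm of an integer vector, we have $\varpi=\omega^*+O(1/N)$ and $|k^j|=(n_j+o(1))N$. If $k\in\Z^d$ and $k\cdot\varpi=0$, then $p_j$ divides $k_j$ for each $j\ge1$. Hence $k^1,\dots,k^m$ is a basis of
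\[
\Lambda=\{k\in\Z^d:k\cdot\varpi=0\}.
\]
Rotation with frequencies $\varpi$ has period $T=2\pi p_1\cdots p_m/\omega_0^*=O(N^m)$.

Fix a compact connected subset of $\pars$ containing $b_*$. Let $\Omega\subset\CC^D$ be a connected neighborhood of it, so small that $K_b$ is holomorphic near $\overline\Omega\times\{0\}$. Fix $\alpha\in(0,1/4)$ and set
\[
\rho=N^{-1/2},\qquad R=\rho^\alpha,\qquad r=N^{-2m-5}.
\]
For $I\in\CC^d$ with $\|I\|_\infty<3\rho$, let
\[
\mathcal D(I)=\{(z,w)\in\CC^{2d}:\ |z_j|<R,\ |w_j|<R,\ |z_jw_j-I_j|<r\ \text{ for all }j\}.
\]
We write $k^+$ and $k^-$ for the positive and negative parts of $k$.

\begin{proposition}\label{prop:nf}
For large $N$ there is a holomorphic map
\begin{equation}\label{eq:omegaN}
\omega_N(I,b)=\omega^*-B(\omega^*,b)I+O(\rho^2),\qquad \|I\|_\infty<3\rho,\quad b\in\Omega,
\end{equation}
with the following property. At the parameter $(\omega_N(I,b),b)$ there is a symplectic embedding $\Phi$ of $\mathcal D(I)$, with image in a ball of radius $O(R)$ about the origin, such that
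\begin{equation}\label{eq:nf}
H\circ\Phi=h(zw)+\sum_{k\in\Lambda\setminus\{0\}}G_k(zw)\,z^{k^+}w^{k^-}+f .
\end{equation}
Here $\nabla h(I)=\varpi$, $\nabla^2h(I)=B(\omega^*,b)+o(1)$, and
\[
|h|\le1,\qquad |G_k|\le R^{-|k|},\qquad |f|\le\rho^{2N}.
\]
All objects are holomorphic in their arguments and in $(I,b)$, and all estimates are uniform. For real $(I,b)$, the vector $\omega_N$ is real and $\Phi$ maps real points to real points.
\end{proposition}

Define the holomorphic functions $c_j(I,b)=G_{k^j}(I)$ for $1\le j\le m$.

\begin{proposition}\label{prop:lower}
For every closed ball $\Omega'\subset\Omega$ centered at $b_*$ there is $C$ such that $\sup_{b\in\Omega'}|c_j(0,b)|\ge e^{-CN}$ for all $j$ and all large $N$.
\end{proposition}

\subsubsection*{Coupled pendula}
Consider the Hamiltonian
\begin{equation}\label{eq:model}
\Ham=\tfrac12J^\top MJ+\sum_{j<m}\eps_j(\cos\varphi_j-1)+\mu\cos\varphi_m-E+\Rem(\varphi,J,t,E),
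\end{equation}
where $\varphi\in(\R/2\pi\Z)^m$, $J\in\R^m$, $t\in\R/\tau\Z$, $E\in\R$, and $\Rem$ is smooth. The symplectic form is $\sum_{j=1}^m dJ_j\wedge d\varphi_j-dE\wedge dt$.

\begin{proposition}\label{prop:pendula}
Let $m\ge2$ and let $M_0$ be coupled. There are $C_0,\mu_0>0$ and a neighborhood of $M_0$ with the following property. Let $M$ be a symmetric matrix in this neighborhood, with pivots $D_j$. Suppose that $0<\mu<\mu_0$, that $|\eps_{m-1}|=1$, that $D_j\eps_j>0$ for $j<m$, and that each of
\[
\tau,\qquad \|\Rem\|_{C^2(|J|,|E|\le C_0)},\qquad |\eps_{j+1}/\eps_j|\quad(1\le j\le m-2)
\]
is at most $\mu^{200}$. Then $\{\Ham=0,\ |J|<C_0,\ |E|<C_0\}$ contains a chaotic set.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Consider the parameters for which there is a chaotic set within distance $\delta$ of the origin. Let $\mathcal N$ be the complement of the interior of this set. We suppose that $\mathcal N$ has positive measure and derive a contradiction.

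\smallskip
\emph{Step 1: choice of constants.}
By the theorems of Lebesgue and Fubini, there are $\omega^*\in\freqs$ with rationally independent entries and a set $S\subset\pars$ of positive measure such that, for each $b\in S$, the point $\omega^*$ is a density point of $\{\omega:(\omega,b)\in\mathcal N\}$. We may assume that the conclusions of Lemma~\ref{lem:twist} hold at $(\omega^*,b)$ for all $b\in S$.

Choose $g\in(0,1/4)$ with $\omega_0^*/(\omega_0^*+\omega_j^*)>(1+g)/2$ for all $j\ge1$. Put $\sigma=g/(2400m)$ and
\[
n_1=1,\qquad n_{j+1}=n_j+600\sigma\quad(j\le m-2),\qquad n_m=n_{m-1}+\sigma .
\]
Then $n_m\le1+g/4$, and $p_j\ge(1+g)N/2$ for large $N$. Since $|\sum_jl_jk^j|\ge\sum_j|l_j|p_j$, we get
\begin{equation}\label{eq:gap}
|k|\ge(1+g)N\qquad\text{for all }k\in\Lambda\setminus\{0,\pm k^1,\dots,\pm k^m\}.
\end{equation}

Let $b_0\in S$ be a density point of $S$. The vector $k^j/N$ converges to a positive multiple of $\omega_j^*e_0-\omega_0^*e_j$. Therefore $N^{-2}\big((k^i)^\top B(\omega^*,b_0)k^j\big)_{i,j}$ converges to a coupled matrix $M_0$. Choose a small open box $\mathcal Q\ni b_0$, with closure in $\pars$, on whose closure $B(\omega^*,b)$ is invertible and the corresponding limit matrix lies in the neighborhood given by Proposition~\ref{prop:pendula}. Choose $\Omega$ as above, containing $\overline{\mathcal Q}$, and a ball $\Omega'$ as in Proposition~\ref{prop:lower}.

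We apply the propagation of smallness (Theorem~\ref{thm:small}) on the domain $\{\|\hat I\|_\infty<3\}\times\Omega$. The compact set is $\{0\}\times\Omega'$, the real box is $[1,2]^d\times\overline{\mathcal Q}$, and the lower bound on measure is $c=|S\cap\mathcal Q|/(2m)$. This gives an exponent $\vartheta\in(0,1]$, which does not depend on $\alpha$ or $N$. We set $\alpha=\vartheta\sigma/20$.

From now on $N\to\infty$, and we measure small quantities in powers of
\[
\Theta=\rho^{N/2}=N^{-N/4}.
\]
Note that any factor $e^{O(N)}$ is $\Theta^{o(1)}$.

\smallskip
\emph{Step 2: a parameter in $\mathcal N$ with large resonant coefficients.}
Since $|k^j|\le2N$, the function $F_j(\hat I,b)=\Theta^{4\alpha}c_j(\rho\hat I,b)$ has modulus at most $1$. By Proposition~\ref{prop:lower}, its supremum on $\{0\}\times\Omega'$ is at least $\Theta^{4\alpha+o(1)}$. If $|c_j(\rho\hat I,b)|\le\Theta^{\sigma/4}$ on a subset of the real box of measure at least $c$, then Theorem~\ref{thm:small} bounds this supremum by $C\Theta^{\vartheta\sigma/4}=C\Theta^{5\alpha}$. That is impossible for large $N$. Hence, outside a subset of the box of measure at most $|S\cap\mathcal Q|/2$,
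\begin{equation}\label{eq:good}
\Theta^{\sigma/4}<|c_j(\rho\hat I,b)|<\Theta^{-\sigma/4}\qquad(1\le j\le m).
\end{equation}

By \eqref{eq:omegaN} and Cauchy's estimates, the maps $\hat I\mapsto(\omega_N(\rho\hat I,b)-\omega^*)/\rho$ converge in $C^1([1,2]^d)$ to the invertible linear map $-B(\omega^*,b)$, uniformly for $b\in\mathcal Q$. For $b\in S\cap\mathcal Q$, the density property then shows that the set of $\hat I\in(1,2)^d$ with $(\omega_N(\rho\hat I,b),b)\in\mathcal N$ has measure tending to $1$. Integrating in $b$, we find for every large $N$ a point of $(1,2)^d\times\mathcal Q$ that satisfies \eqref{eq:good} and whose parameter $(\omega_N,b)$ lies in $\mathcal N$.

Condition \eqref{eq:good} is open, and $(\hat I,b)\mapsto(\omega_N,b)$ is a local diffeomorphism. So we reach a contradiction once we show that, for large $N$, every point of $(1,2)^d\times\mathcal Q$ satisfying \eqref{eq:good} yields a chaotic set within distance $\delta$ of the origin.

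\smallskip
\emph{Step 3: reduction to pendula.}
Fix such a point and put $I=\rho\hat I$. The group $\Z^d\cdot\varpi$ is generated by $2\pi/T$, so there is $k^0\in\Z^d$ with $k^0\cdot\varpi=2\pi/T$. Reducing modulo $\Lambda$, we may take $|k^0|=O(N)$. The vectors $k^0,\dots,k^m$ form a basis of $\Z^d$. Thus
\[
zw=I+\sum_{j=0}^m\tilde J_jk^j,\qquad \varphi_j=k^j\cdot\theta+\mathrm{const}_j
\]
defines symplectic coordinates near the real torus $zw=I$. On that torus, the terms $\pm k^j$ of \eqref{eq:nf} add up to $\tilde\eps_j\cos\varphi_j$, where
\[
|\tilde\eps_j|=2|c_j(I,b)|\,I_0^{a_j/2}I_j^{p_j/2}\in\big[\Theta^{n_j+\sigma/3},\,\Theta^{n_j-\sigma/3}\big].
\]
The choice of $\mathrm{const}_j$ lets us prescribe the sign of $\tilde\eps_j$. Let $M_{ij}=N^{-2}(k^i)^\top\nabla^2h(I)k^j$ for $1\le i,j\le m$. Take $\tilde\eps_m>0$, and for $j<m$ give $\tilde\eps_j$ the sign of the $j$-th pivot of $M$.

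Put $\eps=|\tilde\eps_{m-1}|$ and rescale by
\[
\tilde J_j=\frac{\sqrt\eps}{N}J_j\quad(j\ge1),\qquad
\tilde J_0=-\frac{\eps T}{2\pi}E,\qquad
t=\frac{N\sqrt\eps\,T}{2\pi}\varphi_0 .
\]
The symplectic form becomes $\sqrt\eps/N$ times that of \eqref{eq:model}. Up to an additive constant, $H\circ\Phi/\eps$ has the form \eqref{eq:model}, with $\eps_j=\tilde\eps_j/\eps$, $\mu=\tilde\eps_m/\eps$ and $\tau=N\sqrt\eps\,T$.

On $|J|,|E|\le C_0$, the function $\eps\Rem$ has four parts.
\begin{itemize}
\item The cubic Taylor remainder of $h$, and its quadratic terms involving $\tilde J_0$, are at most $N^{O(1)}\eps^{3/2}$.
\item The variation of the terms $\pm k^j$ with the actions is at most $\sqrt\eps\,\Theta^{1-2\alpha-o(1)}$.
\item The term with any other index $k$ is at most $(\sqrt{3\rho}/R)^{|k|}$. By \eqref{eq:gap}, these terms sum to at most $\Theta^{(1+g)(1-2\alpha)-o(1)}$.
\item The remainder $f$ is at most $\Theta^4$.
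\end{itemize}
By Cauchy's estimates, taking two derivatives costs only powers of $N$ and $|k|$. Therefore $\|\eps\Rem\|_{C^2}\le\Theta^{1+g/2}$. Since $\eps\ge\Theta^{1+g/4+\sigma}$, we obtain $\|\Rem\|_{C^2}\le\Theta^{g/4-\sigma}\le\Theta^{400\sigma}$. Likewise $\tau\le\Theta^{400\sigma}$, and $|\eps_{j+1}/\eps_j|\le\Theta^{400\sigma}$ for $j\le m-2$. Finally $\Theta^{2\sigma}\le\mu\le\Theta^{\sigma/3}$, so $\mu\to0$ and $\Theta^{400\sigma}\le\mu^{200}$.

Proposition~\ref{prop:pendula} now gives a chaotic set. The flows of $H\circ\Phi$ and $\Ham$ differ by a constant rescaling of time, so its image under $\Phi$ is a chaotic set for \eqref{eq:ham}. This image lies within distance $O(R)<\delta$ of the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the two admissible families of Section~\ref{sec:learning}. On $\{\kappa>0\}$, the map $(u^*,\omega,b)\mapsto A$ is analytic. By Sard's theorem, almost every game in $\games_n$ has a preimage near which this map is a submersion. A submersion is open, and it pulls back positive-measure subsets of its image to sets of positive measure. Near such a preimage, a fixed small ball in $(\xi,\eta)$ corresponds to fully mixed profiles within distance $\delta$ of the equilibrium. Theorem~\ref{thm:family} therefore gives the first claim of (a). The second follows by intersecting over $\delta=1,1/2,1/3,\dots$

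In the same way, Lemma~\ref{lem:twist} shows that almost every game has rationally independent frequencies and an invertible matrix $B$. Part (b) then follows from Theorem~\ref{thm:kam}.
\end{proof}

\begin{remark*}
Some restriction on the regularizers and on $n$ is necessary. If both regularizers are Euclidean, the dynamics near the equilibrium are linear. If $n=2$, all nearby orbits are periodic. For $n=3$ our construction yields only one pendulum, and the argument does not apply.
\end{remark*}

\subsection{Zero-sum games with no interior equilibrium}

When both regularizers are entropic, the dynamics extend to the closed strategy space and leave every face invariant. Interior trajectories approach the face spanned by the essential actions \cite{MPP18}. The chaotic sets are found in that face.

\begin{corollary}\label{cor:all}
Let both regularizers be entropic, and fix the numbers of actions. For almost every zero-sum game with at least four essential actions per player, every neighborhood of the equilibrium contains a chaotic set in the relative interior of the face spanned by the essential actions. For an $n\times n$ game with independent standard Gaussian payoffs, this conclusion holds with probability tending to $1$ as $n\to\infty$.
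\end{corollary}

\begin{proof}
Almost every matrix has a unique equilibrium with square support, and has no square submatrix in the null sets excluded by Theorem~\ref{thm:main}(a) or by the definition of $\games_n$. On the essential face, the dynamics are those of the essential submatrix, which has an interior equilibrium. This proves the first claim. For Gaussian games, Jonasson \cite{Jon04} showed that the number of essential actions exceeds a fixed positive multiple of $n$ with probability tending to $1$.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{ass}, the recurrence of learning in almost every game of $\games_n$, $n\ge4$, includes two kinds of motion. Most trajectories near the equilibrium are quasi-periodic. Between them, arbitrarily close to the equilibrium, lie invariant sets of positive entropy.

The lower bound on entropy that the proof provides is extremely small, and the proof does not certify any individual game. It also does not decide whether chaotic orbits fill positive volume, what happens near equilibrium when $n=3$, or what happens for general pairs of non-entropic regularizers.

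\appendix

\section{Results from analysis and dynamical systems}

\begin{theorem}[KAM \cite{Pos82,AKN06}]\label{thm:kam}
Suppose that an elliptic equilibrium of an analytic Hamiltonian has rationally independent frequencies and an invertible Birkhoff matrix $B$. Then the invariant Lagrangian tori with quasi-periodic motion fill a set of density one at the equilibrium.
\end{theorem}

\begin{theorem}[Propagation of smallness \cite{Ves99,AE13}]\label{thm:small}
Let $U\subset\CC^l$ be open and connected, let $U'\subset U$ be compact, let $Q\subset U\cap\R^l$ be a compact box, and let $c>0$. There are $C$ and $\vartheta\in(0,1]$ such that
\[
\sup_{U'}|F|\le C\big(\sup_Y|F|\big)^\vartheta
\]
for every holomorphic $F$ with $|F|\le1$ on $U$ and every measurable $Y\subset Q$ with $|Y|\ge c$.
\end{theorem}

The cited papers bound $F$ on a small real ball that contains a fixed share of $Y$. The two-constants theorem then passes from that ball to $U'$.

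\begin{theorem}[Poincar\'e--Melnikov \cite{GH83,Pal84}]\label{thm:mel}
Consider a smooth planar Hamiltonian system that is periodic in time and depends smoothly on $\mu$. Suppose that for $\mu=0$ it is autonomous and has an orbit joining two saddles. Define the Melnikov function of a time translate of this orbit by integrating along it the first-order term in $\mu$ of the rate of change of the unperturbed energy. Suppose that this function has a simple zero.

Then, for small $\mu>0$, the saddles continue to hyperbolic periodic solutions at distance $O(\mu)$. These are joined by a solution, close to a translate of the original orbit, along which their invariant manifolds cross at an angle at least $c\mu$. This solution approaches the periodic solutions exponentially, and its variational equation has exponential dichotomies on both half-lines. The constants are uniform in $\mu$ and locally uniform in any further parameters.
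\end{theorem}

\section{Technical proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
The conditions say that finitely many analytic functions of $b$ are nonzero. Since $\pars$ is connected, it suffices to check them at $b_*$. There the modes decouple and satisfy $\ddot\xi_j=-\omega_j^2(\xi_j+\xi_j^2/2+\xi_j^3/6+\cdots)$. By the standard formula for an anharmonic oscillator, the frequency at amplitude $a$ is
\[
\omega_j\Big(1+\big(\tfrac38\cdot\tfrac16-\tfrac5{12}\cdot\tfrac14\big)a^2+\cdots\Big)=\omega_j\big(1-a^2/24+\cdots\big).
\]
To leading order $a^2=2\omega_jI_j$, so $B=-\diag(\omega_j^2)/12$. The second matrix has entries $-\omega_0^2\omega_i\omega_j(1+\delta_{ij})/12$. It remains to see that $\mathrm{Id}+\mathbf 1\mathbf 1^\top$ is coupled. For $c>0$, eliminating the first variable of $\mathrm{Id}+c\mathbf 1\mathbf 1^\top$ gives the pivot $1+c$, the multipliers $c/(1+c)$, and the Schur complement $\mathrm{Id}+\frac c{1+c}\mathbf 1\mathbf 1^\top$. Hence all pivots and multipliers are positive.
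\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nf}]
Fix an integer $L_0>8(2m+5)/\alpha$. For $\omega$ in a small complex neighborhood of $\omega^*$, the usual Birkhoff procedure by Lie transforms brings $H$ to the form $h_0(zw)+f_0$, with $h_0$ polynomial and $f_0=O_{L_0}$. It is holomorphic in $(\omega,b)$. The implicit function theorem gives $\hat\omega(I,b)$ such that $\nabla h_0(I)=\varpi$ when $\omega=\hat\omega$. This map satisfies \eqref{eq:omegaN}, and $\hat\omega(0,b)=\varpi$. For now let $\omega$ be any point with $|\omega-\hat\omega|<r$.

For $0\le l\le N$, define $\mathcal D_l$ like $\mathcal D(I)$, with $R$ and $r$ multiplied by $2-l/N$. On $\mathcal D_0$ we have $|f_0|\le r^4$ and $|\nabla h_0(zw)-\varpi|\le Cr$. Two Cauchy estimates are available in passing from $\mathcal D_l$ to $\mathcal D_{l+1}$, or to a domain halfway between them. A derivative in $z$ or $w$ costs a factor $CN/r$. The derivative $\partial_{\theta_j}=i(z_j\partial_{z_j}-w_j\partial_{w_j})$ costs only $CN$, because its complex flow preserves $zw$.

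Let $\Psi^t$ be the $T$-periodic flow of $\varpi\cdot zw$, which preserves each $\mathcal D_l$, and let $[\,\cdot\,]$ denote the average along it. Suppose inductively that the Hamiltonian on $\mathcal D_l$ is $h_0+\Gamma_l+f_l$, where $\Gamma_l=\sum_{i<l}[f_i]$ and $\|f_i\|\le r^4N^{-i}$ for $i\le l$. Then $\|\Gamma_l\|\le2r^4$. Put
\[
\chi=\frac1T\int_0^Tt\,(f_l-[f_l])\circ\Psi^t\,dt .
\]
We have $\|\chi\|\le T\|f_l\|$ and $\varpi\cdot\partial_\theta\chi=f_l-[f_l]$. The Hamiltonian field $X_\chi$ has size at most $C(N/r)T\|f_l\|=o(r/N)$, so its time-one map $\phi$ embeds $\mathcal D_{l+1}$ in $\mathcal D_l$. After composition with $\phi$, the new remainder is
\begin{align*}
f_{l+1}={}&-(\nabla h_0-\varpi)\cdot\partial_\theta\chi+(h_0\circ\phi-h_0-X_\chi h_0)\\
&+\big((\Gamma_l+f_l)\circ\phi-\Gamma_l-f_l\big).
\end{align*}
Estimating the three terms in order gives
\[
\|f_{l+1}\|\le C\big(rNT+r^4(N/r)^3T^2+r^4(N/r)^2T\big)\|f_l\|\le CrN^3T^2\|f_l\|\le\|f_l\|/N .
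\]
After $N$ steps we obtain $f=f_N$, with $|f|\le N^{-N}=\rho^{2N}$ on $\mathcal D(I)$.

The function $\Gamma_N$ is invariant under $\Psi^t$, so its Fourier series in the angles involves only $k\in\Lambda$. Given $k$, use as coordinates the actions, together with $z_j$ if $k_j\ge0$ and $w_j$ if $k_j<0$. For fixed actions, each of the latter variables ranges over an annulus of outer radius $R$. The annuli are nonempty since $4\rho<R^2$. Cauchy's formula shows that the $k$-th term is $G_k(zw)z^{k^+}w^{k^-}$, with $G_k$ holomorphic and $|G_k|\le2r^4R^{-|k|}$.

Set $h=h_0+G_0$. For $|\omega-\hat\omega|\le r/2$, the vector $\nabla G_0(I)$ is $O(r^3)$, and its derivatives in the actions and in $\omega$ are $O(r^2)$. Also $\partial_\omega\nabla h_0(I)=\mathrm{Id}+O(\rho)$. By contraction, the equation $\nabla h(I)=\varpi$ has a unique solution $\omega=\omega_N(I,b)$ in this ball. It is holomorphic and equals $\hat\omega+O(r^3)$. Every operation above is holomorphic in the parameters and preserves reality, so the proposition follows.
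\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Run the preceding construction with $I=0$ and $\omega=\varpi$. Then $\nabla h_0-\varpi=O_2$, so each step raises the order of the remainder by at least two. Thus $\Phi$ is tangent to the identity, $f=O_{2N+4}$ and $\nabla h(0)=\varpi$. By uniqueness, $\omega_N(0,b)=\varpi$. Write $a=a_j$ and $p=p_j$. Since $a+p<2N$, the number $c_j(0,b)$ is the Taylor coefficient of $z_0^aw_j^p$ in $H\circ\Phi$.

At $b=b_*$ the Hamiltonian is a sum of functions of single modes, and every step of the construction preserves this property. So at $b_*$ the map $\Phi$ acts on each mode separately, and $H\circ\Phi=h(zw)+O_{2N+4}$.

Let $X$ be the skew-symmetric matrix with $(X\xi)_0=\xi_j$, $(X\xi)_j=-\xi_0$ and all other components zero. We differentiate along $b(sX)$ at $s=0$. Since the maps $\Phi$ are symplectic, \eqref{eq:toda} gives
\begin{equation}\label{eq:deriv}
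\partial_s(H\circ\Phi)=\big(V'(\xi_0)\xi_j-V'(\xi_j)\xi_0\big)\circ\Phi+\nabla h(zw)\cdot\partial_\theta\chi+O_{2N}
\end{equation}
for some germ $\chi$. The monomial $z_0^aw_j^p$ contains no product $z_lw_l$. Its coefficient in the middle term is therefore a multiple of $k^j\cdot\nabla h(0)=k^j\cdot\varpi=0$.

To evaluate the first term, let $U(\zeta)=\sum_{l\ge1}U_l\zeta^l$ be the formal solution of $(\zeta\partial_\zeta)^2U=V'(U)$ with $U_1=1$. On the axis $w_0=0$, the normalized motion of mode $0$ is $\dot z_0=i\varpi_0z_0$, $\dot w_0=0$, up to terms $O_{2N+3}$. The original motion satisfies $\ddot\xi_0=-\varpi_0^2V'(\xi_0)$. Comparing coefficients, we get $\xi_0\circ\Phi=U(\sqrt{\varpi_0/2}\,z_0)+O_{2N}$ on this axis. In the same way $\xi_j\circ\Phi=U(\sqrt{\varpi_j/2}\,w_j)+O_{2N}$ on $z_j=0$. Since $V'(U)=\sum_ll^2U_l\zeta^l$, equation \eqref{eq:deriv} yields
\begin{equation}\label{eq:exact}
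\partial_sc_j(0,b(sX))\big|_{s=0}=(a^2-p^2)\,U_aU_p\,(\varpi_0/2)^{a/2}(\varpi_j/2)^{p/2}.
\end{equation}

For $l\ge2$, the number $(l^2-1)U_l$ is the coefficient of $\zeta^l$ in $U^2/2+U^3/6+\cdots$. Hence all $U_l$ are positive, and
\[
(l^2-1)U_l\ge\tfrac12\sum_{i=1}^{l-1}U_iU_{l-i}.
\]
Using $\sum_{i=1}^{l-1}i(l-i)=l(l^2-1)/6$, induction gives $U_l\ge l\,12^{1-l}$. As $a\ne p$, the modulus of \eqref{eq:exact} is at least $e^{-CN}$. Cauchy's estimate on a fixed disc in $s$ completes the proof.
\end{proof}

\section{Chaos for coupled pendula}\label{app:pendula}

We prove Proposition~\ref{prop:pendula}. New notation is local to this appendix. The constants $c,C$ depend only on $M_0$, and $\mu$ is small. The remainder $\Rem$ makes $E$ vary, and a slow drift of $E$ could carry an orbit out of the region that we control. Steps 4 and 5 construct orbits for which this does not happen.

\subsection*{Step 1: coordinates}
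If $D_{m-1}<0$, replace $(\Ham,t,E,\varphi_m)$ by $(-\Ham,-t,-E,\varphi_m+\pi)$. This reverses time, which is harmless because the conclusions of Step 6 hold in both time directions. After rescaling $J$ and $t$ by bounded factors, we may assume $D_{m-1}=\eps_{m-1}=1$.

Write $M=L\diag(D_j)L^\top$, and introduce the symplectic coordinates $u=L^{-1}\varphi$, $v=L^\top J$. The kinetic energy becomes $\frac12\sum_jD_jv_j^2$. Put
\[
\psi=u_{m-1},\quad Z=(\psi,v_{m-1}),\quad s=u_m,\quad \beta=D_m\ne0,\quad \gamma=L_{m,m-1}\ne0,\quad \iota=\mu^{50}.
\]
For $j\le m-2$ put $\lambda_j=\sqrt{D_j\eps_j}$ and $W_j^\pm=(\lambda_ju_j\pm D_jv_j)/\iota$. We work where $|W_j^\pm|\le1$. By hypothesis $1/\lambda_j=O(\iota^2)$, and $\lambda_l/\lambda_j=O(\iota^2)$ for $j<l\le m-2$. Hence, for $j\le m-2$,
\[
\varphi_j=\frac{\iota}{\lambda_j}\Big(\frac{W_j^++W_j^-}2+O(\iota^2)\Big).
\]
With $\eps_m=\mu$, the equations of motion are
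\[
\dot u_j=D_jv_j+\partial_{v_j}\Rem,\qquad \dot v_j=\sum_{l\ge j}L_{lj}\eps_l\sin\varphi_l-\partial_{u_j}\Rem .
\]
They give $\lambda_j^{-1}\dot W_j^\pm=\pm W_j^\pm+O(\iota)$. The first $m-2$ pendula contribute $O(\iota^2)$ to $\Ham$. Also $\varphi_{m-1}=\psi+O(\iota^3)$ and $\varphi_m=s+\gamma\psi+O(\iota^3)$.

Let $P(Z)=\frac12v_{m-1}^2+\cos\psi-1$. Fix $\nu_0>0$, to be chosen in Step 2, and put $E_0=\nu_0^2/(2\beta)$. Near $P=0$ and $E=E_0$, one branch of $\{\Ham=0\}$ is given by $\beta v_m=\nu+O(\iota^2)$, where
\[
\nu(Z,E,s)=\sqrt{2\beta\big(E-P(Z)-\mu\cos(s+\gamma\psi)\big)} .
\]
On this branch $J$ and $E$ are bounded, which fixes $C_0$. Moreover $\dot s=\nu+O(\iota^2)>0$, so we can use $s$ as time:
\begin{equation}\label{eq:stime}
\begin{gathered}
Z'=F(Z,E,s)+O(\iota),\qquad \lambda_j^{-1}(W_j^\pm)'=\pm W_j^\pm/\nu+O(\iota),\\
E'=O(\iota),\qquad t'=1/\nu+O(\iota).
\end{gathered}
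\end{equation}
Here $F=\nu^{-1}\big(v_{m-1},\ \sin\psi+\gamma\mu\sin(s+\gamma\psi)\big)$. The error terms are smooth, and they are $O(\iota)$ together with their first derivatives in $(Z,W,E,t)$.

\subsection*{Step 2: one turn of the pendulum}
The planar system $Z'=F(Z,E_0,s)$ has Hamiltonian $-\nu/\beta$. It is invariant under
\begin{equation}\label{eq:deck}
(\psi,s)\mapsto(\psi,s+2\pi)\qquad\text{and}\qquad(\psi,s)\mapsto(\psi+2\pi,s-2\pi\gamma).
\end{equation}
So is the full system \eqref{eq:stime}, because these maps fix $\varphi$ modulo $2\pi$.

For $\mu=0$, the saddles $(0,0)$ and $(2\pi,0)$ are joined by $\psi=\psi_0((s-s_*)/\nu_0)$, where $\psi_0(x)=4\arctan e^x$ and $s_*$ is arbitrary. The unperturbed Hamiltonian is a function of $P$ with nonzero derivative, and $P'=\gamma\mu\,v_{m-1}\sin(s+\gamma\psi)/\nu$. Up to a nonzero factor, the Melnikov function is therefore
\[
s_*\mapsto\gamma\operatorname{Im}\Big(e^{is_*}\int_\R\frac{d\psi_0}{dx}\,e^{i\gamma\psi_0(x)}e^{i\nu_0x}\,dx\Big).
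\]
The integral is the Fourier transform of a nonzero function with exponential decay. It is thus analytic in $\nu_0$ and not identically zero. Choose $\nu_0>0$ at which it is nonzero for $M=M_0$, and hence for all nearby $M$. Then the Melnikov function has simple zeros.

Theorem~\ref{thm:mel} gives a $2\pi$-periodic solution $Z_0(s)=O(\mu)$. It also gives a solution $Z_1$ that tends to $Z_0(s)$ as $s\to-\infty$ and to $Z_0(s+2\pi\gamma)+(2\pi,0)$ as $s\to+\infty$. We claim that the variational equations along $Z_0$ and $Z_1$ have Green's functions on $\R$ bounded by
\begin{equation}\label{eq:green}
C\mu^{-1}e^{-c|s-s'|}.
\end{equation}
For $Z_0$ this follows from hyperbolicity. For $Z_1$, let $\Pi_\pm$ be the projections at $s=0$ of the dichotomies on the two half-lines. Let $\Pi$ be the projection onto the range of $\Pi_+$ along the kernel of $\Pi_-$. The bound on the angle gives $|\Pi|\le C/\mu$. The identities
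\[
\Pi=\Pi_++\Pi_+\Pi(1-\Pi_+)=\Pi_+\Pi\,\Pi_-=\Pi_-+(1-\Pi_-)\Pi\,\Pi_-
\]
give \eqref{eq:green} for $0\le s'\le s$, for $s'\le0\le s$ and for $s'\le s\le0$, respectively. The case $s<s'$ is symmetric.

\subsection*{Step 3: approximate orbits}
Fix $\ell\in2\pi\Z$ with $\mu^{-2}\le\ell\le2\mu^{-2}$. Let $\word\in\{0,1\}^\Z$ have period $p$. Define
\[
q_0=0,\quad q_{i+1}=q_i+\word_i,\qquad s_i=i\ell-2\pi\gamma q_i,\qquad \mathcal I_i=[s_i-\ell/2,\ s_{i+1}-\ell/2].
\]
On the block $\mathcal I_i$ take the exact solution $Z_{\word_i}(s-s_i)+(2\pi q_i,0)$. Consecutive solutions agree up to $O(e^{-c\ell})$ within distance $\ell/4$ of their common endpoint. Interpolating between them gives a smooth curve $Z^\word$ that solves the planar system with error $O(e^{-c\ell})$. It repeats after $p$ blocks, up to the translations \eqref{eq:deck}. Below, ``periodic'' means of period $s_p$.

Let $\mathcal L=d/ds-\partial_ZF(Z^\word,E_0,s)$, and put $\|f\|_1=\sup_i\int_{\mathcal I_i}|f|\,ds$. We claim that $\mathcal L$ is invertible on periodic functions, and that
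\begin{equation}\label{eq:inverse}
\|\mathcal L^{-1}f\|_\infty\le C\mu^{-1}\|f\|_\infty,\qquad \|\mathcal L^{-1}f\|_1\le C\mu^{-1}\|f\|_1,
\end{equation}
uniformly in $\word$. To see this, apply the Green's function of the $i$-th exact solution to the restriction of $f$ to $\mathcal I_i$. Multiply by a cutoff that equals $1$ within distance $\ell/8$ of $\mathcal I_i$ and vanishes beyond distance $\ell/4$, and sum over $i$. By \eqref{eq:green}, the resulting operator satisfies \eqref{eq:inverse}. It is a right inverse of $\mathcal L$ up to an error $O(\mu^{-1}\ell e^{-c\ell})$ in both norms, and a Neumann series removes the error. Finally, a periodic linear differential operator of this form has index zero, so surjectivity implies injectivity.

\subsection*{Step 4: orbits with jumps}
Let $\Delta_i=\int_{\mathcal I_i}\nu(Z^\word,E_0,s)^{-1}ds$. Choose $p$-periodic data
\[
t_i\in\R/\tau\Z,\qquad \delta_i\in[-\mu^{25},\mu^{25}].
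\]
We seek a solution of \eqref{eq:stime} on each block with the following properties.
\begin{itemize}
\item The functions $\zeta=Z-Z^\word$ and $W$ are periodic and continuous on $\R$.
\item On $\mathcal I_i$, the variable $t$ starts at $t_i$, and its real lift increases by $\Delta_i+\delta_i$.
\end{itemize}
Both $t$ and $e=E-E_0$ may jump between blocks.

Drop the error terms, and linearize at $Z=Z^\word$, $W=0$, $e=0$, $t=t_i+\int\nu^{-1}ds$. The operators $\lambda_j^{-1}d/ds\mp1/\nu$ have inverses bounded by $C$ in the supremum norm, uniformly in $\lambda_j$, and they decouple from the rest. The remaining equations say that $e$ is a constant $e_i$ on each block, and that
\begin{equation}\label{eq:linear}
\mathcal L\zeta=\partial_EF\,e,\qquad
\int_{\mathcal I_i}\big(\partial_Z(\nu^{-1})\,\zeta+\partial_E(\nu^{-1})\,e_i\big)\,ds=\delta_i .
\end{equation}
On $\mathcal I_i$, each of the three quantities
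\[
\partial_EF,\qquad \partial_Z(\nu^{-1}),\qquad \partial_E(\nu^{-1})+\beta\nu_0^{-3}
\]
is $O(\mu+e^{-c|s-s_i|})$, because each vanishes at the saddles when $\mu=0$. By \eqref{eq:inverse}, we get $\|\zeta\|_\infty\le C\mu^{-1}\|e\|_\infty$ and $\|\zeta\|_1\le C\ell\|e\|_\infty$. The contribution of $\zeta$ to the integral in \eqref{eq:linear} is thus at most $C(\mu\|\zeta\|_1+\|\zeta\|_\infty)\le C\mu\ell\|e\|_\infty$. Consequently
\begin{equation}\label{eq:dominant}
\delta_i=-\beta\nu_0^{-3}\ell\,\big(e_i+O(\mu\|e\|_\infty)\big),
\end{equation}
and this system for the $e_i$ is invertible.

Now add right-hand sides of supremum norm at most $1$ to the linearized differential equations. Integrating the equation for $e$, applying $\mathcal L^{-1}$ and integrating the equation for $t$ changes the $\delta_i$ in \eqref{eq:dominant} by $O(\ell^2/\mu)=O(\mu^{-5})$. Solving, we get $e=O(\mu^{-3})$, $\zeta=O(\mu^{-4})$ and a variation of $t$ that is $O(\mu^{-6})$. So the solution operator of the linear problem has norm $O(\mu^{-6})$.

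Consider the ball of radius $\mu^{18}$ in the supremum norm. There the terms omitted in the linearization are $O(\mu^{36})$, with Lipschitz constant $O(\mu^{18})$. The data $\delta_i$ contribute $O(\mu^{19})$ to the solution. The contraction principle gives a unique solution of the nonlinear problem in this ball, and it is $C^1$ in $(t_i,\delta_i)$. It differs from the solution of \eqref{eq:linear} by $O(\mu^{30})$. By \eqref{eq:dominant},
\begin{equation}\label{eq:sign}
e(s)=-\frac{\nu_0^3}{\beta\ell}\big(\delta_i+O(\mu^{26})\big)\qquad(s\in\mathcal I_i).
\end{equation}

\subsection*{Step 5: removing the jumps}
Define the action of this solution by
\[
\mathcal A=\sum_{i=0}^{p-1}\int_{\mathcal I_i}\Big(\sum_{j=1}^mv_j\,du_j-e\,dt\Big).
\]
The integrand is a primitive of the symplectic form, and every segment is an orbit in $\{\Ham=0\}$. The variation of $\mathcal A$ therefore consists of boundary terms. Those from $v_j\,du_j$ with $j<m$ cancel by continuity and periodicity. Those from $v_m\,du_m$ vanish because the endpoints of the blocks are fixed. Writing $e_i^-$ and $e_i^+$ for the initial and final values of $e$ on $\mathcal I_i$, we obtain
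\begin{equation}\label{eq:variation}
d\mathcal A=\sum_i\big(e_i^-\,dt_i-e_i^+\,(dt_i+d\delta_i)\big).
\end{equation}

Minimize $\beta\mathcal A$ over the data that satisfy
\begin{equation}\label{eq:constraint}
t_i+\Delta_i+\delta_i\equiv t_{i+1}\pmod\tau\qquad\text{for all }i .
\end{equation}
This set is compact, and it is nonempty because $\tau<\mu^{25}/2$. By \eqref{eq:sign} and \eqref{eq:variation}, the derivative $\partial(\beta\mathcal A)/\partial\delta_i$ has the sign of $\delta_i$ whenever $|\delta_i|\ge\mu^{25}/2$. If $|\delta_i|=\mu^{25}$, then moving $\delta_i$ toward zero by $\tau$ preserves \eqref{eq:constraint} and decreases $\beta\mathcal A$. So a minimizer has $|\delta_i|<\mu^{25}$ for all $i$.

We may therefore add a small number to $t_i$ and $\delta_{i-1}$ while subtracting it from $\delta_i$. This preserves \eqref{eq:constraint}, and \eqref{eq:variation} gives $e_i^-=e_{i-1}^+$. Thus $E$ has no jumps. By \eqref{eq:constraint}, neither does $t\in\R/\tau\Z$. Nor does $v_m$, which is determined by $\Ham=0$.

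For every periodic $\word$, we have obtained a closed orbit of $\Ham$ with $|Z-Z^\word|$, $|W|$ and $|E-E_0|$ at most $\mu^{18}$. It crosses each block in time at most $C\ell$.

\subsection*{Step 6: the chaotic set}
Let $\mathcal K$ be the closure of the union of these closed orbits. It is a compact invariant subset of the required region.

Take the $2^p$ orbits given by the words of length $p$, each started at the beginning of $\mathcal I_0$. If two of them remain sufficiently close for time $Cp\ell$, so do their lifts in the angles. Since $\dot s$ is bounded below and $\dot\psi$ is bounded, the two graphs $s\mapsto\psi(s)$ then stay close. This forces the words to agree, since $\psi$ gains about $2\pi\word_i$ on the $i$-th block. The required closeness does not depend on $p$. Hence the entropy of $\mathcal K$ is at least $(\log2)/(C\ell)$.

A closed orbit determines the distances in $s$ between successive turns of $\psi$, and therefore determines $\word$ up to a shift. So $\mathcal K$ contains at least $2^p/p$ distinct closed orbits of period at most $Cp\ell$.

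Finally, take the word $10\cdots0$ of length $p$, and a point of its orbit at which $\psi=\pi$. Let $p\to\infty$ and pass to a limit point in $\mathcal K$. At this point $\varphi_{m-1}$ is close to $\pi$. Along its orbit, $\varphi_{m-1}$ stays within distance $1$ of $2\pi\Z$ at all sufficiently large positive and negative times. The point is not recurrent, and Proposition~\ref{prop:pendula} is proved. \qed

\end{document}
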